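\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rd}{rd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bL}{\overline{L}}
\newcommand{\bk}{\overline{\kappa}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Solve}{\textsc{Solve}}

\begin{document}

\title[Batched gradient methods with a single shuffle]{Batched Gradient Methods with a Single Shuffle:\\ Almost Optimal Rates for Smooth Convex Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We minimize an average of $n$ smooth convex functions on $\R^m$ when the data are shuffled once, cut into fixed batches of size $b$, and from then on read in cyclic order. Sampling weights are built in by repeating functions before the shuffle, which at most triples the length of the list. Suppose that the average is $L$-smooth and $\mu$-strongly convex, that the individual smoothness constants have mean $\bL$, and that all these constants are known. We give a method that reaches relative accuracy $\eps$ with probability $1-\delta$ in
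\[
e^{O(\sqrt{\log\Lambda})}\Big(\frac nb+\sqrt{L/\mu}+\frac1b\sqrt{n\bL/\mu}\Big)\log\frac e\eps
\]
iterations, where $\Lambda=2m(\bL/\mu)\log(e/\eps)/\delta$. Apart from the first factor, which is subpolynomial in $\Lambda$, this is the optimal rate for batches drawn afresh at every iteration. Nothing is assumed about the Lipschitz constants of the batches. The result extends to regularized Lipschitz losses with computable proximal maps, such as the hinge loss. We also prove that the shuffle cannot be omitted and that some dependence on the dimension is necessary.
\end{abstract}

\maketitle

\section{Mathematical Formulation}

Our subject is the finite sum problem
\begin{equation}\label{obj}
\min_{x\in\R^m}F(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
with convex $f_i$. Least squares and the support vector machine (SVM) are the standard smooth and non-smooth examples.

Stochastic gradient descent (SGD) for \eqref{obj} is commonly improved in two ways. Weighted sampling replaces the largest Lipschitz constant $L_i$ of the gradients $\nabla f_i$ by their mean $\bL$ \cite{NSW}. Batching lets $b$ cores evaluate $b$ gradients in one iteration. Let $F$ be $L$-smooth and $\mu$-strongly convex, and put $\kappa=L/\mu$ and $\bk=\bL/\mu$. If a new weighted batch is drawn at each iteration, accelerated variance reduction reaches relative accuracy $\eps$ in $O(\mathcal N\log(1/\eps))$ iterations \cite{AZ,QQR}, where
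\begin{equation}\label{fresh}
\mathcal N=\frac nb+\sqrt\kappa+\frac{\sqrt{n\bk}}b .
\end{equation}
In the worst case, none of the three terms can be improved by more than logarithmic factors \cite{NY,WS16}.

Drawing new batches requires random access to the data. Needell and Ward \cite{NW} therefore fix a partition into batches at the start and sample from it. Their bound depends on the mean Lipschitz constant of the batch gradients. It improves by a factor of $b$ when these constants are small, as they are for least squares with suitably grouped, nearly orthogonal rows. One then has to find a good partition and estimate its constants. In several of their experiments the partition is simply drawn at random, once.

We ask whether one random partition is as good as fresh batches for \emph{every} smooth convex sum, even if the batches must be read in a fixed order. There are two obstacles. First, there are sums for which no partition reduces any Lipschitz constant (Proposition~\ref{prop:example}). Second, after one pass the iterates depend on the batches, so the batch gradients are no longer unbiased.

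{\bfseries Contribution.} Theorem~\ref{thm:main} gives a positive answer for smooth, strongly convex sums with known constants. With one shuffle, fixed batches and cyclic order, the rate \eqref{fresh} is attained for every batch size, up to a factor that is subpolynomial in $m$, $\bk$, $\log(1/\eps)$ and the inverse failure probability. To our knowledge this is new even for $b=1$ and equal $L_i$. In that case it says that a shuffle-once incremental method almost attains the optimal complexity $n+\sqrt{n\bk}$, whereas the best earlier guarantee we know for this access pattern is the $n\sqrt\kappa$ of accelerated full gradient descent.

Theorem~\ref{thm:nonsmooth} treats Lipschitz losses whose proximal maps are available. Proposition~\ref{prop:lower} shows that no such theorem holds for a prescribed order, and that no dimension-free version holds for a random one. These are complexity results: we work in exact real arithmetic, and the constants are large.

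{\bfseries Organization.} Section~\ref{sec:setup} describes the weighted shuffle and collects some tools. The smooth case is proved in Section~\ref{sec:smooth} and the non-smooth case in Section~\ref{sec:nonsmooth}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} lists open questions.

{\bfseries Related work.} For a fixed partition into $d$ batches with constants $L_\tau$ and random access to the batches, the method of Jin, Sidford and Tian \cite{JST} needs about $d+\sum_\tau\sqrt{L_\tau/(d\mu)}$ iterations. If $d=n/b$ and every $L_\tau$ is of order $\bL$, the second term is $\sqrt{n\bk/b}$. This is $\sqrt b$ times the last term of \eqref{fresh}.

For a fixed order, Shamir \cite{Sh} analyzed variance reduction after a single shuffle for least squares, in the regime where all stochastic steps fit into one pass. For general convex sums, the variance-reduced shuffling methods of \cite{HYMY,MSR} at best match full gradient descent. See \cite{ZHM} for recent work on cyclic aggregated gradients. Liu \cite{Liu} shows that reshuffling at \emph{every} pass dominates SGD. Cyclic coordinate descent can be polynomially slower than its randomized version in every fixed order \cite{SY}, and deterministic methods for \eqref{obj} need about $n\sqrt{\bk}$ gradients in the worst case \cite{WS16}.

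The work closest to our proof is that of Jin, Karmarkar, Sidford and Wang \cite{JKSW}. They reuse one sample of indices across the subproblems of an accelerated proximal point method \cite{FGKS,LMH}. Each subproblem is solved so accurately that a small random perturbation hides the sample. We use this idea, with the randomly shifted rounding of Saks and Zhou \cite{SZ}. Their sample is drawn independently of the way the data are stored, as are the extra samples in \cite{LLMY}, so each stage of the inner solver has independent indices. A permutation does not offer this. The functions used in one stage are missing from the later stages, and the iterate may be poor on exactly those functions (compare \cite{KLMS}).

Our new ingredient is a recursive inner solver that overcomes this. It makes two runs on disjoint parts of the list and uses each to estimate the contribution of the functions consumed by the other. This resembles cross-fitting in statistics \cite{CF}. The stochastic steps combine the SVRG estimator \cite{JZ} with a mini-batch acceleration argument in the spirit of \cite{WS21}.

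\section{Weighting and shuffling}\label{sec:setup}

All vector norms are Euclidean, and $\log$ is the natural logarithm. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. In this section and the next we assume the following.

\begin{center}\emph{Standing conditions}\end{center}
\begin{enumerate}
\item Each $f_i$ is convex and $L_i$-smooth with $L_i>0$. We write $\bL=\frac1n\sum_iL_i$.
\item $F$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x_\star$.
\item The numbers $L_i$, $L$ and $\mu$ are known, $L\le\bL$, and $1\le b\le n$.
\end{enumerate}
The choice $L=\bL$ is always admissible.

We implement weights by repetition, a device mentioned in \cite{NW}. Let $n_i=\lceil L_i/\bL\rceil$, so that $\sum_in_i\le2n$. Let $N\le3n$ be the least multiple of $b$ with $N\ge\sum_in_i$. Form a list with $n_i$ copies of $\frac N{nn_i}f_i$ for each $i$, and pad it to length $N$ with zero functions. The entries average to $F$, and each of them is convex and $M$-smooth with $M=3\bL$. If the $L_i$ are equal and $b$ divides $n$, the list is just $f_1,\dots,f_n$.

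Shuffle the list uniformly at random, once, and cut it into $d=N/b$ consecutive batches. Let $g_t$ be the average of the entries in batch $t$. A \emph{cyclic method} visits the batches in the order $1,\dots,d,1,\dots,d,\dots$. In one \emph{iteration} it may evaluate the gradient of the current $g_t$ at no more than two points. It has no other access to the data. A \emph{pass} consists of $d$ iterations. For $V\subseteq[d]=\{1,\dots,d\}$ we write $g_V=\frac1{|V|}\sum_{t\in V}g_t$.

The Lipschitz constants of the batches cannot explain a speedup in this generality.

\begin{proposition}\label{prop:example}
For all $\beta,\mu>0$ there are $\mu$-strongly convex, $(\mu+\beta)$-smooth functions $f_1,\dots,f_n$ on $\R$ such that $F$ is $(\mu+\beta b/n)$-smooth, but the average of any $b$ of them has smoothness constant exactly $\mu+\beta$.
\end{proposition}

\begin{proof}
Assign disjoint intervals $J_S$ to the $b$-element subsets $S\subseteq[n]$. Let $f_i''=\mu+\beta$ on $\bigcup_{S\ni i}J_S$, and $f_i''=\mu$ elsewhere. At any point at most $b$ functions have the larger curvature, and on $J_S$ all members of $S$ do.
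\end{proof}

We use three standard facts. If $\varphi$ is convex and $\beta$-smooth with minimum value $0$, then
\begin{equation}\label{self}
\|\nabla\varphi(x)\|^2\le2\beta\varphi(x).
\end{equation}
If $S$ is a uniformly random $k$-element subset of a finite set $U$, and the vectors $v_j$ are fixed, then
\begin{equation}\label{sample}
\E\Big\|\frac1k\sum_{j\in S}v_j-\frac1{|U|}\sum_{j\in U}v_j\Big\|^2\le\frac1{k|U|}\sum_{j\in U}\|v_j\|^2 .
\end{equation}
Finally, if the sum of two convex functions is $L$-smooth, then so is each of them.

Both loops of our method use the same form of Nesterov's acceleration \cite{Nes}. An \emph{$(\alpha,\nu)$-step} from a pair $(x,z)$ first forms
\[
\bar z=z+\tfrac\alpha2(x-z),\qquad q=(1-\alpha)x+\alpha\bar z .
\]
It then obtains a direction $\zeta$ at the point $q$ and moves to
\[
x^+=q-\frac{\alpha^2}\nu\zeta,\qquad z^+=\bar z-\frac\alpha\nu\zeta .
\]

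\begin{lemma}\label{lem:step}
Let $\varphi$ be $\nu$-strongly convex and $\beta$-smooth with $\min\varphi=\varphi(p)=0$, and let $0<\alpha\le\sqrt{\nu/(2\beta)}$. Put $\Phi=\varphi(x)+\frac\nu2\|z-p\|^2$, and define $\Phi^+$ likewise from $(x^+,z^+)$. If $\zeta=\nabla\varphi(q)+w$ for a random vector $w$, then $\varphi(q)\le4\Phi$ and
\[
\E\Phi^+\le\Big(1-\frac\alpha4\Big)\Phi+\frac{3\alpha}\nu\|\E w\|^2+\frac{\alpha^2}\nu\E\|w-\E w\|^2 .
\]
\end{lemma}

\begin{proof}
By smoothness and $\beta\alpha^2\le\nu/2$,
\[
\varphi(x^+)\le\varphi(q)-\frac{\alpha^2}\nu\langle\zeta-w,\zeta\rangle+\frac{\alpha^2}{4\nu}\|\zeta\|^2 .
\]
Add to this the identity
\[
\frac\nu2\|z^+-p\|^2=\frac\nu2\|\bar z-p\|^2-\alpha\langle\zeta,\bar z-p\rangle+\frac{\alpha^2}{2\nu}\|\zeta\|^2 .
\]
The terms carrying $\alpha^2/\nu$ add up to $\langle w,\zeta\rangle-\frac14\|\zeta\|^2\le\|w\|^2$. Since $q-\alpha(\bar z-p)=(1-\alpha)x+\alpha p$, convexity gives
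\[
\varphi(q)-\alpha\langle\nabla\varphi(q),\bar z-p\rangle\le(1-\alpha)\varphi(x).
\]
Strong convexity gives
\[
\frac\nu2\|\bar z-p\|^2\le\Big(1-\frac\alpha2\Big)\frac\nu2\|z-p\|^2+\frac\alpha2\varphi(x)\le\Phi .
\]
Hence $\Phi^+\le(1-\frac\alpha2)\Phi-\alpha\langle w,\bar z-p\rangle+\frac{\alpha^2}\nu\|w\|^2$. Take expectations and use $|\langle\E w,\bar z-p\rangle|\le\frac14\Phi+\frac2\nu\|\E w\|^2$ and $\alpha\le1$ to get the stated inequality. Lastly, by smoothness and \eqref{self},
\[
\varphi(q)\le2\varphi(x)+\beta\|q-x\|^2\le2\varphi(x)+\frac\nu2\|z-x\|^2\le4\Phi .\qedhere
\]
\end{proof}

\section{Fixed batches in cyclic order: the smooth case}\label{sec:smooth}

\begin{theorem}\label{thm:main}
Assume the standing conditions. Let $\eps,\delta\in(0,1)$ and $\Lambda=2m\bk\log(e/\eps)/\delta$. There is a cyclic method which, from any $x_0$ chosen independently of the shuffle, makes at most
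\begin{equation}\label{rate}
e^{C\sqrt{\log\Lambda}}\Big(\frac nb+\sqrt\kappa+\frac{\sqrt{n\bk}}b\Big)\log\frac e\eps
\end{equation}
iterations and returns a point $x$ satisfying $\|x-x_\star\|^2\le\eps\|x_0-x_\star\|^2$ with probability at least $1-\delta$. Here $C$ is an absolute constant. The method stores $O(\sqrt{\log\Lambda})$ vectors.
\end{theorem}

\begin{remark}
The probability is over the shuffle and over some random numbers used to round vectors. These numbers have no effect on the order in which the data are read.
\end{remark}

The proof has two parts. We first solve a single proximal problem to high accuracy. We then show that the same shuffle can serve for all the proximal problems of an accelerated outer loop.

Fix an integer $s\ge1$, to be chosen later, and suppose for now that $d\ge2^{2s+7}$. Put
\begin{equation}\label{params}
\ell=\Big\lfloor\frac d{2^{s+1}}\Big\rfloor,\qquad\alpha=\frac{32s}\ell,\qquad\rho=\max\Big\{\mu,\ 8\alpha^2L,\ 2^{s+13}\frac{\alpha M}b\Big\}.
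\end{equation}
Since $\ell\ge2^{s+6}\ge64s$ and $\ell\ge d/2^{s+2}$, we have
\begin{equation}\label{alpha}
\frac1d\le\alpha\le\min\Big\{\frac12,\ \frac{2^{2s+7}}d\Big\}.
\end{equation}

\subsection{One proximal problem}

Given a center $c\in\R^m$, let
\[
p=p(c)=\argmin_x\Big\{F(x)+\frac\rho2\|x-c\|^2\Big\},\qquad\text{so that}\quad\nabla F(p)=-\rho(p-c).
\]
For $0\le k\le s$ and an interval $I\subseteq[d]$ of length $(2^k-1)\ell$, we define a procedure $\Solve(k,I)$. Note that $|I|\le d/2$.

If $k=0$, the procedure returns $c$. Otherwise it splits $I$ into consecutive intervals $B$, $B'$, $A$ with $|B|=|B'|=(2^{k-1}-1)\ell$ and $|A|=\ell$. With $V=[d]\setminus(B\cup B')$ and $\theta=|B|/d\le1/4$, it does the following.
\begin{enumerate}
\item Compute $u=\Solve(k-1,B)$ and $u'=\Solve(k-1,B')$.
\item In two passes, compute
\begin{equation}\label{v}
v=\nabla g_V(u)+\theta\big(\nabla g_B(u')-\nabla g_V(u')\big)+\theta\big(\nabla g_{B'}(u)-\nabla g_V(u)\big).
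\end{equation}
For $k=1$ the two terms containing $\theta$ are absent.
\item In a third pass, start from $x=z=u$. For each $t\in A$ in turn, make an $(\alpha,\rho)$-step with direction
\begin{equation}\label{dir}
\zeta=\nabla g_t(q)-\nabla g_t(u)+v+\rho(q-c).
\end{equation}
Return the final $x$.
\end{enumerate}

SVRG would use $v=\nabla F(u)$. In \eqref{v}, the batches in $B$, which produced $u$, are evaluated at $u'$ instead.

The procedure takes $3(2^k-1)$ passes and stores $O(k)$ vectors. Its output is determined by the contents of the batches in $I$. This follows by induction, because the identity
\begin{equation}\label{split}
F=\theta g_B+\theta g_{B'}+(1-2\theta)g_V
\end{equation}
determines $g_V$ from $g_B$ and $g_{B'}$.

\begin{proposition}\label{prop:prox}
If $c$ is fixed independently of the shuffle, the output $\hat p$ of $\Solve(s,I)$ satisfies
\[
\E\|\hat p-p\|^2\le2^{-s^2}\,\frac{\|\nabla F(c)\|^2}{\rho^2}.
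\]
\end{proposition}

\begin{proof}
Let
\[
D_t(x)=g_t(x)-g_t(p)-\langle\nabla g_t(p),x-p\rangle,
\]
and let $D_W$ be the average of $D_t$ over $t\in W$. Each $D_t$ is an average of $b$ nonnegative, convex, $M$-smooth functions that vanish at $p$, one for each entry of the batch. Suppose that, after some conditioning, the point $x$ and the set of entries in positions $W$ are fixed, and the entries in positions $W'\subseteq W$ form a uniformly random subset of the latter. Then \eqref{self} and \eqref{sample} give
\begin{equation}\label{var}
\E\|\nabla D_{W'}(x)-\nabla D_W(x)\|^2\le\frac{2M}{b|W'|}D_W(x).
\end{equation}

We measure the error of an output only on the batches that were not used to produce it:
\[
\cE(x,I)=\frac1d\sum_{t\notin I}D_t(x)+\frac\rho2\|x-p\|^2 .
\]
Since every $D_t$ is nonnegative,
\begin{equation}\label{half}
D_W(x)\le2\,\cE(x,I)\qquad\text{whenever }W\cap I=\emptyset\text{ and }|W|\ge d/2 .
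\end{equation}
Let $\Delta_k$ be the maximum of $\E\,\cE(\Solve(k,I),I)$ over the admissible intervals $I$. The number $\Delta_0$ is the suboptimality of $c$ in the proximal problem, so $\Delta_0\le\|\nabla F(c)\|^2/(2\rho)$. It therefore suffices to prove
\begin{equation}\label{gain}
\Delta_k\le2^{-s}\Delta_{k-1}\qquad(1\le k\le s).
\end{equation}
Fix $k$ and $I$, and write $\Delta=\Delta_{k-1}$.

\smallskip
\emph{Step 1: the vector $v$.} By \eqref{split}, the right side of \eqref{v} equals $\nabla F(p)$ when both $u$ and $u'$ are replaced by $p$. Hence
\[
v=\nabla F(p)+\nabla D_V(u)+\xi+\xi',
\]
where
\[
\xi=\theta\big(\nabla D_B(u')-\nabla D_V(u')\big),\qquad\xi'=\theta\big(\nabla D_{B'}(u)-\nabla D_V(u)\big).
\]
Both vanish if $k=1$. Otherwise, condition on the contents of the batches in $B'$. This fixes $u'$, and the entries in $B$ form a uniformly random subset of the entries in $W=B\cup V$. Moreover $D_B-D_V=\frac{|W|}{|V|}(D_B-D_W)$, with $|W|/|V|\le2$. By \eqref{var} and \eqref{half},
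\begin{equation}\label{xi}
\E\|\xi\|^2\le4\theta^2\cdot\frac{2M}{\theta N}\cdot2\Delta\le\frac{4M}N\Delta .
\end{equation}
Conditioning on $B$ instead gives the same bound for $\xi'$.

\smallskip
\emph{Step 2: the bias and variance of $\zeta$.} For $t\in A$, let $V_t$ be $V$ with the elements of $A$ before $t$ removed, so that $|V_t|\ge d/2$. Put
\[
\varphi_t(x)=D_{V_t}(x)+\frac\rho2\|x-p\|^2 .
\]
The convex functions $\frac{|V_t|}dD_{V_t}$ and $\frac1d\sum_{t'\notin V_t}D_{t'}$ have an $L$-smooth sum. So $\varphi_t$ is $(2L+\rho)$-smooth and $\rho$-strongly convex, with minimum value $0$ at $p$. By \eqref{params} and \eqref{alpha} we have $2\alpha^2(2L+\rho)\le\rho$, as Lemma~\ref{lem:step} requires.

Let $\E_t$ denote expectation conditional on the contents of the batches outside $V_t$. These contents determine $\varphi_t$, $u$, $u'$, $v$ and the current $x,z,q$. Given them, batch $t$ is a uniformly random $b$-element subset of the entries in $V_t$. Using $\nabla F(p)=-\rho(p-c)$, we rewrite \eqref{dir} as
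\[
\zeta=\nabla D_t(q)+\rho(q-p)+\nabla D_V(u)-\nabla D_t(u)+\xi+\xi' .
\]
Thus $w=\zeta-\nabla\varphi_t(q)$ has conditional mean
\[
\E_tw=\nabla D_V(u)-\nabla D_{V_t}(u)+\xi+\xi' .
\]
Conditionally on the batches in $B\cup B'$, the point $u$ is fixed and the entries in $V_t$ form a uniformly random subset of those in $V$. By \eqref{var} and \eqref{half}, the first difference therefore has mean square at most $8M\Delta/N$. With \eqref{xi} and the triangle inequality in $L^2$, this gives
\begin{equation}\label{bias}
\E\|\E_tw\|^2\le(\sqrt8+4)^2\frac MN\Delta\le\frac{48M}N\Delta .
\end{equation}
The only random part of $\zeta$ under $\E_t$ is $\nabla D_t(q)-\nabla D_t(u)$. So \eqref{self} and \eqref{sample} give
\begin{equation}\label{noise}
\E_t\|w-\E_tw\|^2\le\frac{4M}b\big(D_{V_t}(q)+D_{V_t}(u)\big).
\end{equation}

\smallskip
\emph{Step 3: contraction.} Put $\eta=\alpha M/(b\rho)$. Then $\eta\le2^{-s-13}$ by \eqref{params}, and $M/(N\rho)\le\eta$ because $\alpha\ge1/d$. Let $\Phi$ and $\Phi^+$ be the potentials of Lemma~\ref{lem:step} for $\varphi_t$, before and after step $t$. The lemma gives $D_{V_t}(q)\le4\Phi$, and with \eqref{noise} it yields
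\[
\E_t\Phi^+\le\Big(1-\frac\alpha4+16\alpha\eta\Big)\Phi+\frac{3\alpha}\rho\|\E_tw\|^2+4\alpha\eta D_{V_t}(u).
\]
Define $\Psi_t=\frac{|V_t|}d\Phi$. Use the same formula after the last step, with $[d]\setminus I$ in place of $V_t$, and call the result $\Psi_{\rm end}$. Removing $t$ from $V_t$ deletes a nonnegative term and lowers the weights of the quadratic terms. Hence the next value of $\Psi$ is at most $\frac{|V_t|}d\Phi^+$. Also $\frac{|V_t|}dD_{V_t}(u)\le\cE(u,B)$. Using \eqref{bias} and $16\eta\le1/8$, we obtain
\[
\E\Psi_{t+1}\le\Big(1-\frac\alpha8\Big)\E\Psi_t+148\,\alpha\eta\,\Delta .
\]
The initial value of $\Psi$ is at most $2\cE(u,B)$, and the returned point satisfies $\cE(x,I)\le2\Psi_{\rm end}$. There are $\ell$ steps and $\alpha\ell/8=4s$. Therefore
\[
\E\,\cE(x,I)\le\big(4e^{-4s}+2368\,\eta\big)\Delta\le\big(2^{-s-1}+2^{-s-1}\big)\Delta ,
\]
which is \eqref{gain}.
\end{proof}

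The recursion costs about $2^s$ passes and reduces the squared error by the factor $2^{-s^2}$. This is the source of the square root in \eqref{rate}.

\subsection{Reusing the shuffle}

Proposition~\ref{prop:prox} needs a center that is independent of the shuffle. We keep the centers independent by rounding. For $h>0$, $U\in[0,1)$ and $a\in\R^m$, define
\[
\rd_{h,U}(a)_j=h\big(\lfloor a_j/h+U\rfloor-U\big),\qquad j=1,\dots,m.
\]
Then $\|\rd_{h,U}(a)-a\|\le h\sqrt m$. If $U$ is uniform and $a,a'$ are fixed, a union bound over the coordinates gives
\begin{equation}\label{round}
\Pr\big[\rd_{h,U}(a)\ne\rd_{h,U}(a')\big]\le\frac{\sqrt m\,\|a-a'\|}h .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $s=12+\lceil2\sqrt{\log_2\Lambda}\,\rceil$, so that $2^s\le e^{O(\sqrt{\log\Lambda})}$. If $d<2^{2s+7}$, apply Lemma~\ref{lem:step} to $F-F(x_\star)$ with exact gradients, each computed in one pass. This takes $O(d\sqrt\kappa\log(2\kappa/\eps))$ iterations, which is within \eqref{rate}. From now on we assume $d\ge2^{2s+7}$ and use the parameters \eqref{params}.

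\smallskip
\emph{The method.} Let
\[
H(c)=\min_x\Big\{F(x)+\frac\rho2\|x-c\|^2\Big\}-F(x_\star).
\]
This Moreau envelope is $\rho$-smooth, has minimum value $0$ at $x_\star$, and has gradient $\nabla H(c)=\rho(c-p(c))=\nabla F(p(c))$. It is strongly convex with parameter $\mu\rho/(\mu+\rho)\ge\mu/2$. Put
\[
r=\frac\rho\mu,\qquad\alpha_0=\frac1{2\sqrt r},\qquad\tau=\frac{\sqrt{\mu\rho}}{20(\rho+L)},\qquad T=\Big\lceil16\sqrt r\log\frac{4r}\eps\Big\rceil .
\]
Starting from $x=z=x_0$, make $T$ successive $(\alpha_0,\mu/2)$-steps and return $x$. The direction at a point $q$ is found as follows. Compute $\Gamma=\|\nabla F(q)\|$ in one pass. If $\Gamma=0$, take $\zeta=0$. Otherwise compute $\hat p$ by $\Solve(s,[(2^s-1)\ell])$ with center $q$, draw a new uniform $U\in[0,1)$, and take
\begin{equation}\label{real}
\zeta=\rd_{h,U}\big(\rho(q-\hat p)\big),\qquad h=\frac{\tau\Gamma}{\sqrt m}.
\end{equation}

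\smallskip
\emph{The ideal run converges.} Consider the run that uses the same numbers $U$ but replaces $\rho(q-\hat p)$ in \eqref{real} by $\nabla H(q)$. Its error $w=\zeta-\nabla H(q)$ satisfies
\[
\|w\|\le\tau\|\nabla F(q)\|\le\tau\Big(1+\frac L\rho\Big)\|\nabla H(q)\|=\frac{\|\nabla H(q)\|}{20\sqrt r}.
\]
Apply Lemma~\ref{lem:step} to $H$, with $U$ held fixed. By \eqref{self} we have $\|\nabla H(q)\|^2\le8\rho\Phi$, so $\|w\|^2\le\mu\Phi/50$. The lemma then gives $\Phi^+\le(1-\alpha_0/8)\Phi$. Initially $\Phi\le\rho\|x_0-x_\star\|^2$, and always $\Phi\ge\frac\mu4\|x-x_\star\|^2$. So the ideal output satisfies $\|x-x_\star\|^2\le\eps\|x_0-x_\star\|^2$ for every value of the numbers $U$.

\smallskip
\emph{The two runs agree.} Let $q_j$ be the point $q$ in step $j$ of the ideal run. It depends only on the first $j-1$ numbers $U$, and so is independent of the shuffle and of the $j$th number. Let $E_j$ be the event that \eqref{real}, computed at $q_j$, differs from the ideal direction. By Proposition~\ref{prop:prox} and \eqref{round},
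\[
\Pr[E_j]\le\frac{\sqrt m\cdot2^{-s^2/2}\,\Gamma}h=\frac{m\,2^{-s^2/2}}\tau .
\]
If no $E_j$ occurs, the two runs coincide, by induction on $j$.

Put $r_0=2^{s+14}\bk$. Then $r\le r_0$ by \eqref{params} and \eqref{alpha}. Hence $1/\tau\le20(\sqrt r+\kappa)\le40r_0$, and
\[
T\le17\sqrt r\,\log(4r_0)\log(e/\eps)\le34\,r_0\log(e/\eps).
\]
The probability that the runs differ is therefore at most
\[
1360\,m\,r_0^2\,2^{-s^2/2}\log(e/\eps)\le2^{2s+39-s^2/2}\,\delta\Lambda^2\le\delta .
\]
The last inequality holds because $s^2/2-2s-39=(s-2)^2/2-41\ge2\log_2\Lambda$.

\smallskip
\emph{The cost.} Each outer step takes at most $3\cdot2^s$ passes. Since $\log(4r_0)=O(s^2)$, the number of iterations is at most $2^{O(s)}d\sqrt r\log(e/\eps)$. By \eqref{params} and \eqref{alpha},
\[
d\sqrt r\le d+2^{O(s)}\Big(\sqrt\kappa+\sqrt{\frac{dM}{b\mu}}\Big).
\]
Finally $d\le3n/b$ and $dM/b\le9n\bL/b^2$, which gives \eqref{rate}.
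\end{proof}

\subsection{Least squares objective}

Let $F(x)=\frac12\|Ax-y\|^2$, where $A$ now denotes an $n\times m$ matrix with nonzero rows $a_i$ and full column rank. Write $\sigma$ for its smallest singular value. We may take $L_i=n\|a_i\|^2$, $\bL=\|A\|_F^2$, $L=\|A\|^2$ and $\mu=\sigma^2$.

\begin{corollary}
Given $\|A\|$ and $\sigma$, and for any right side $y$, the conclusion of Theorem~\ref{thm:main} holds after
\[
e^{C\sqrt{\log\Lambda}}\Big(\frac nb+\frac{\|A\|}\sigma+\frac{\sqrt n\,\|A\|_F}{b\,\sigma}\Big)\log\frac e\eps
\]
iterations.
\end{corollary}

For comparison, the bound in \cite{NW} for a partition into row blocks $A_\tau$ has leading term $\sum_\tau\|A_\tau\|^2/\sigma^2$, together with a residual term of order $1/\eps$. The leading term is at least $\max\{\kappa,\bk/b\}$ for every partition. If $\bk\ge n$, then $\mathcal N\le3\max\{\kappa,\bk/b\}$. So in this regime, up to the subpolynomial factor, our bound for one random partition is no worse than their bound for the best partition. No block norm has to be computed.

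\section{Fixed batches in cyclic order: the non-smooth case}\label{sec:nonsmooth}

We now consider
\begin{equation}\label{reg}
F(x)=\frac1n\sum_{i=1}^nf_i(x)+\frac\lambda2\|x\|^2,
\end{equation}
where $f_i$ is convex and $G_i$-Lipschitz with known $G_i>0$. We assume that a core can evaluate the proximal map of its function $f_i$ in place of a subgradient. Put $\overline G=\frac1n\sum_iG_i$ and $K=\overline G^2/(\lambda\eps)$. The number $K$ is the iteration count of weighted SGD without batches \cite{NSW}.

\begin{theorem}\label{thm:nonsmooth}
Under these assumptions, for $\eps>0$ and $\delta\in(0,1)$, there is a cyclic method using one weighted shuffle that returns $x$ with $F(x)-\min F\le\eps$, with probability at least $1-\delta$, after at most
\[
e^{C\sqrt{\log(m(K+2)/\delta)}}\Big(\frac nb+\sqrt K+\frac{\sqrt{nK}}b\Big)
\]
iterations. Here $C$ is an absolute constant.
\end{theorem}

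\begin{proof}
We use the standard smoothing device \cite{Nes05}. Put $\beta_i=G_i\overline G/\eps$ and
\[
\tilde f_i(x)=\min_z\Big\{f_i(z)+\frac{\beta_i}2\|x-z\|^2\Big\}.
\]
This function is convex, $\beta_i$-smooth and $G_i$-Lipschitz, and one proximal evaluation gives its gradient. Moreover $0\le f_i-\tilde f_i\le G_i^2/(2\beta_i)$. Let $\tilde F$ be the average of the functions $\tilde f_i+\frac\lambda2\|\cdot\|^2$. Then $0\le F-\tilde F\le\eps/2$, and the standing conditions hold with $\mu=\lambda$ and $\kappa=\bk=K+1$. The minimizer of $\tilde F$ has norm at most $\overline G/\lambda$.

Apply Theorem~\ref{thm:main} to $\tilde F$, from $x_0=0$, with relative accuracy $(K+2)^{-2}$. By smoothness, the output satisfies
\[
\tilde F(x)-\min\tilde F\le\frac{\lambda(K+1)}2\cdot\frac{\overline G^2}{\lambda^2(K+2)^2}\le\frac\eps2 .
\]
The factor $\log(e(K+2)^2)$ is absorbed in the exponential.
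\end{proof}

\subsection{SVM with hinge loss}

Let $f_i(x)=[1-y_i\langle a_i,x\rangle]_+$, with labels $y_i=\pm1$ and $a_i\ne0$. Then $G_i=\|a_i\|$ and
\[
\nabla\tilde f_i(x)=-\min\Big\{1,\ \frac{\beta_i[1-y_i\langle a_i,x\rangle]_+}{\|a_i\|^2}\Big\}\,y_ia_i ,
\]
which costs no more than a subgradient. If $K\ge n$, then $n/b$ and $\sqrt{nK}/b$ are both at most $K/b$.

\begin{corollary}
For the hinge loss with any data and labels, if $K\ge n$ and $b\le\min\{n,\sqrt K\}$, the conclusion of Theorem~\ref{thm:nonsmooth} holds after $3e^{C\sqrt{\log(m(K+2)/\delta)}}K/b$ iterations.
\end{corollary}

Thus the speedup in $b$ is almost linear for every data matrix. The bound of \cite{NW} is of order $K/b$ for nearly orthogonal rows, but it stays of order $K$ when the rows are nearly parallel.

\section{Lower bounds}\label{sec:lower}

Theorem~\ref{thm:main} needs a random order, and its bound involves the dimension. We show that neither feature can be removed. The construction adapts the alternating chains of \cite{AS,WS16}.

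Take equal $L_i$, and let $d=n/b$ be an even integer. Let the order of $f_1,\dots,f_n$ be drawn from any distribution. Write $J$ for the number of index sets that can occur as the first half of the list. For a prescribed order $J=1$, and always $J\le2^n$.

\begin{proposition}\label{prop:lower}
Let $\kappa\ge8$ and $\eps\in(0,1)$. Consider any randomized cyclic method, which may also see function values, that outputs $\hat x$ after
\[
Q<d\Big(\frac{\sqrt\kappa}{12}\log\frac1{\kappa J\eps}-1\Big)
\]
iterations. There are $1$-strongly convex, $\kappa$-smooth functions $f_1,\dots,f_n$, in dimension polynomial in $n,\kappa,J,1/\eps$, for which $\|\hat x-x_\star\|^2>\eps\|x_\star\|^2$ with probability at least $0.9$.
\end{proposition}

\begin{proof}
Put $a=\kappa/8$, $T=\lceil2Q/d\rceil+1$, $Z=TJ$ and $\gamma=e^{-T/\sqrt a}$. The assumption on $Q$ gives $\gamma^2\ge e^{-6T/\sqrt\kappa}>\kappa J\eps$. Let
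\[
\eta=\frac\gamma{100\kappa Z^2},\qquad\omega(x)=\eta\sqrt{1+\|x\|^2},\qquad\psi(t)=\max_{0\le\sigma\le1}\Big(\sigma t-\frac{\sigma^2}2\Big).
\]
Thus $\psi=0$ on $(-\infty,0]$ and $\psi(t)=t^2/2$ on $[0,1]$.

\smallskip
\emph{The instance.} Let $m=Z+\lceil40(2Q+1)T/\eta^2\rceil$. Choose a uniformly random orthonormal system $v_{S,j}$ in $\R^m$, where $1\le j\le T$ and $S$ ranges over the $J$ possible first halves. Define the \emph{links}
\[
r_{S,1}(x)=1-\langle v_{S,1},x\rangle,\qquad r_{S,j}(x)=\langle v_{S,j-1}-v_{S,j},x\rangle\quad(j\ge2).
\]
Give $r_{S,j}$ to the indices in $S$ if $j$ is odd, and to the indices outside $S$ if $j$ is even. Set
\[
f_i=\frac12\|\cdot\|^2+2a\Big(Z\omega+\sum_{r\text{ given to }i}\psi(r-\omega)\Big).
\]
Each function $\omega+\psi(r-\omega)$ is a maximum of convex functions, so $f_i$ is $1$-strongly convex. The links given to one index have orthogonal gradients of norm at most $\sqrt2$. Since $\|\nabla\omega\|\le\eta$ and $0\preceq\nabla^2\omega\preceq\eta I$, the smoothness constant of $f_i$ is at most $1+2a(Z\eta+(\sqrt2+\eta\sqrt Z)^2)\le\kappa$. Every link is given to half of the indices, so
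\[
F=\frac12\|\cdot\|^2+2aZ\omega+a\sum_r\psi(r-\omega).
\]

\smallskip
\emph{The minimizer.} Let $\bar x$ minimize the function obtained from $F$ by replacing $\omega$ with $0$. This problem separates over $S$. The optimality conditions are solved by
\[
\langle v_{S,j},\bar x\rangle=\frac{\cosh((T+\frac12-j)t)}{\cosh((T+\frac12)t)},\qquad\text{where }2(\cosh t-1)=\frac1a ;
\]
at this point all links take values in $[0,1]$. Since $t\le1/\sqrt a$, we get $\langle v_{S,T},\bar x\rangle\ge\gamma$. Clearly $\|\bar x\|^2\le Z$, and comparison with the value at $0$ gives $\|\bar x\|^2\le aJ$. Restoring $\omega$ changes the gradient at $\bar x$ by at most
\[
2aZ\eta+aZ\big(\eta+\sqrt2\,\omega(\bar x)\big)\le\kappa Z^2\eta .
\]
Hence $\|x_\star-\bar x\|\le\gamma/100$, and $\|x_\star\|^2\le2aJ\le\kappa J/4$.

\smallskip
\emph{Half a pass reveals one link.} Condition on the order, on the randomness of the method, and on the vectors belonging to sets other than the actual first half $S$. Write $v_j=v_{S,j}$. The method stops within $T-1$ half-passes. In half-pass $j$, the batches contain links $r_{S,k}$ only for $k\equiv j\pmod2$.

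Consider the modified run in which, during half-pass $j$, the terms $\psi(r_{S,k}-\omega)$ with $k>j$ are omitted. In this run, a point $x$ evaluated in half-pass $j$ depends on the system $(v_k)$ only through $v_1,\dots,v_j$. For $k>j$, the vector $v_k$ is uniform on a sphere in a subspace of dimension at least $m-Z$, given its predecessors. By Chebyshev's inequality,
\[
\Pr\big[|\langle v_k,x\rangle|\ge\omega(x)/2\big]\le\frac4{\eta^2(m-Z)} .
\]
The same bound holds for $v_T$ and the output. There are at most $(2Q+1)T$ such events, so with probability at least $0.9$ none occurs. In that case each omitted term has $k\ge j+2$ and $r_{S,k}(x)<\omega(x)$, so it vanishes near the evaluated point. The true run then equals the modified run, and $|\langle v_T,\hat x\rangle|<\omega(\hat x)/2$.

If $\|\hat x-x_\star\|\le1$, then $\omega(\hat x)/2\le2\eta\sqrt Z\le\gamma/100$. So in any case $\|\hat x-x_\star\|\ge0.98\gamma$, and therefore $\|\hat x-x_\star\|^2\ge\gamma^2\|x_\star\|^2/(\kappa J)>\eps\|x_\star\|^2$. Averaging over the orthonormal system gives one fixed instance with the stated property.
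\end{proof}

For a prescribed order and $\eps\le\kappa^{-2}$, the bound is of order $d\sqrt\kappa\log(1/\eps)$ once $\kappa$ is large. This is the cost of accelerated full gradient descent, and the instance has polynomial dimension. So the gain in Theorem~\ref{thm:main} is due to the shuffle.

For a uniform shuffle, take $b=1$, $\kappa=n$ and $\eps=(2^nn)^{-2}$. The bound is then of order $n^{3/2}\log(1/\eps)$, in dimension $2^{O(n)}$. If $m$ could be deleted from $\Lambda$, Theorem~\ref{thm:main} would give $n^{1+o(1)}\log(1/\eps)$, a contradiction.

\section{Conclusion}\label{sec:conc}

For smooth, strongly convex finite sums with known constants, one weighted shuffle into fixed batches, read cyclically, supports the optimal rate for fresh batches up to the factor $e^{O(\sqrt{\log\Lambda})}$. The partition does not have to be designed, and its Lipschitz constants do not have to be small or known.

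Two questions remain. We do not know whether the subpolynomial factor can be reduced to a power of $\log\Lambda$; by Section~\ref{sec:lower}, its dependence on $m$ cannot be removed altogether. Also, our non-smooth result uses proximal maps, because the rounding argument needs subproblems solved to high accuracy. Whether one shuffle retains the benefit of batching when only subgradients are available is not settled here.

\end{document}
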